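# Learning the AoI-Energy Tradeoff Can Cost Less over a Longer Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates over channels of unknown reliability. It pays the Age of Information (AoI) in every slot and a price $\lambda$ for every update, and it may send a free pilot whenever it does not update. We ask how much learning costs when energy is expensive. With a fixed gap between the best channel and the others, we prove that the minimax regret over $T$ slots has order

$$\min\{\lambda^{3/4},\ \lambda^{7/6}T^{-2/3}\}+\sqrt\lambda\log\lambda+\min\{\sqrt T,\ \sqrt\lambda/\gamma\},$$

where $\gamma$ measures the distance from a tie between two age thresholds. The *cumulative* regret therefore falls by a polynomial factor as the horizon grows from $\lambda^{5/8}$ to $\lambda$. Where the middle term dominates, we find its exact coefficient and show that spreading pilots uniformly over $C$ channels loses a factor of at least $C$. One algorithm, which does not know $\gamma$, attains both the order and the coefficient.

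## 1 Introduction

A battery-powered sensor must balance the energy it spends against the freshness of the information it provides. Freshness is commonly measured by the AoI, the age of the newest update held by the destination [2]. When energy is scarce, updates are rare and their best spacing depends on the channel. A scheduler without channel statistics must then learn both where and when to transmit.

Learning where to transmit is a bandit problem. Fatale et al. [3] obtained logarithmic AoI regret, and Wang et al. [4] recently studied drifting channels. Atay, Kadota and Modiano [5] obtained bounded regret by exploring while the system is empty. Free observations have a similar effect in ordinary bandits [6]. These models have no transmission price.

Abd-Elmagid, Shi, Ekici and Shroff [1] combined unknown channels with such a price. They observed that the optimal policy drops updates at small ages, and proposed using those slots for pilots on uniformly chosen channels. For an episodic version of the problem, they state regret bounds independent of the number of episodes. These bounds grow at least linearly with the price and also grow with the episode length.

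The closest work on learning when to transmit is that of Tang et al. [7]. They use a renewal decomposition to establish a logarithmic minimax rate for sampling under unknown delays. Davoodi, Katehakis and Yang [8] study regret in inventory control with setup costs. Both works concern growth in time for a fixed system.

We ask how regret depends *jointly* on the price and the horizon in the model of [1]. Two features of that model make the answer unusual. A higher price makes mistakes more expensive, but also supplies more pilots before each decision. Moreover, the benchmark is the optimal finite-horizon policy, which fits a whole number of updates into the horizon. A learner must start pacing its updates before it knows that number.

*Contributions.* We treat the continuing problem posed in [1, Section 2], without resets, so our bounds are not formally comparable with the episodic ones. We determine its minimax regret up to constants for all large $\lambda$ and all horizons longer than a constant number of update periods. The worst case over all tie distances is as follows.

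| Horizon | Order of the minimax regret |
|---|---|
| $\sqrt\lambda\lesssim T\le\lambda^{5/8}$ | $\lambda^{3/4}$ |
| $\lambda^{5/8}\le T\le\lambda/\log^{3/2}\lambda$ | $\lambda^{7/6}T^{-2/3}$ |
| $\lambda/\log^{3/2}\lambda\le T\le\lambda\log^2\lambda$ | $\sqrt\lambda\log\lambda$ |
| $T\ge\lambda\log^2\lambda$ | $\sqrt T$ |

Away from ties, the last regime disappears and the regret stays at order $\sqrt\lambda\log\lambda$ forever. We find the leading coefficient of this bounded regret. It is attained by sending almost every pilot on the channel already believed to be best.

## 2 System Model and Problem Statement

### 2.1 Network Model

There are $C$ channels with unknown success probabilities $\mu=(\mu_1,\dots,\mu_C)$. In each slot $t=1,\dots,T$, the scheduler picks one channel, sends an update or a pilot, and observes the outcome. Outcomes are independent across channels and slots. A successful update is a *delivery*.

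The AoI starts at $A(1)=1$. It satisfies $A(t+1)=1$ after a delivery and $A(t+1)=A(t)+1$ otherwise. Slot $t$ costs

$$A(t)+\lambda\,\mathbf 1(\text{an update is sent in slot }t).$$

This is the cost in [1] divided by the age weight $\alpha$, with $\lambda=(1-\alpha)P/\alpha$ for transmission power $P$, and with an age cap too large to bind.

### 2.2 Problem Statement

Let $V^\pi(T)$ be the expected total cost of a possibly randomized policy $\pi$, and let $V^*(T)$ be its minimum when $\mu$ is known. The regret is $R^\pi_\mu(T)=V^\pi(T)-V^*(T)$.

Fix $\beta,\Delta>0$ and $I=[u_-,u_+]$ with $\beta+\Delta\le u_-<u_+<1$. The best channel has reliability $u\in I$, and all others have reliabilities in $[\beta,u-\Delta]$. The scheduler knows these bounds, $\lambda$ and $T$. Write

$$s=\sqrt\lambda,\qquad \Lambda=\lambda/u,\qquad \tau=\tau(u)=\sqrt{2\lambda/u}.$$

Let $x=x(u)$ be the positive root of

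$$x+\tfrac12ux(x-1)=\lambda. \tag{1}$$

The left side is the familiar AoI Whittle index (cf. [9]), and the average-cost optimal policy waits $\lfloor x\rfloor$ slots after each delivery. Two thresholds tie when $x$ is an integer.

For $\gamma\in[0,1/2]$, let $\mathcal M(\gamma)$ contain the instances above with $\operatorname{dist}(x(u),\mathbb Z)\ge\gamma$. We seek

$$R^*(\lambda,T,\gamma)=\inf_\pi\sup_{\mu\in\mathcal M(\gamma)}R^\pi_\mu(T).$$

The answer involves the following quantities, where $s/0=\infty$:

$$\Psi=\min\{s^{3/2},s^{7/3}T^{-2/3}\},\qquad \Gamma=\min\{\sqrt T,s/\gamma\},\qquad \kappa(u)=\frac{\sqrt2\,(1-u)}{16\,u^{3/2}}.$$

Throughout, $\lambda\ge\lambda_0$ and $T\ge c_0s$ for sufficiently large constants $\lambda_0,c_0$. All constants, including a generic $c>0$, depend only on $C,\beta,\Delta,I$. The notation $o(1)$ refers to $\lambda\to\infty$, uniformly in $T$ and $\mu$. Logarithms are natural.

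## 3 The Case of Known Channel Statistics

We first locate $V^*(T)$ to within $O(s)$. Equation (1) is equivalent to

$$(x+1/u)(x+1/u-1)=\tau^2+(1-u)/u^2. \tag{2}$$

Thus $x=\tau+O(1)$, and differentiating (1) gives $x'(u)=-(1+o(1))\tau/(2u)$. Define

$$w=\lfloor x\rfloor,\qquad f=x-w,\qquad m=w+1/u,\qquad g=m+f-\frac{f(1-f)}{2m}.$$

Note that $m+f/2\le g\le m+f$. With $\varepsilon=g-\tau-1/2$, define the excess cost of an interval of length $L$ between deliveries by

$$e(L)=\tfrac12L(L+1)+\Lambda-gL=\tfrac12(L-\tau)^2-\varepsilon L.$$

Let $\chi(v)=\mathbb E\,e(v+G)$, where $G\ge1$ is geometric with mean $1/u$.

**Lemma 1.** *We have $\chi(w)=0$ and $0\le\varepsilon=O(1/s)$. If $\hat u\in I$ and $\xi=|x(\hat u)-x|$, then*

$$0\le\chi(\lfloor x(\hat u)\rfloor)\le\big(\xi^2/2+O(\xi)\big)\,\mathbf 1\{\xi\ge\operatorname{dist}(x,\mathbb Z)\}.$$

*Proof.* Using (2) and $\operatorname{Var}G=(1-u)/u^2$, we get

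$$\chi(v)=\tfrac12(v-x)(v-x+1)+(v+1/u)\frac{f(1-f)}{2m}.$$

This vanishes at $v=w$. Hence $\varepsilon m=\frac12\mathbb E(w+G-\tau)^2=O(1)$.

If $v=\lfloor x(\hat u)\rfloor\ne w$, an integer lies between $x$ and $x(\hat u)$, so $\xi\ge\operatorname{dist}(x,\mathbb Z)\ge f(1-f)$. In this case we also have $0\le(v-x)(v-x+1)\le\xi(\xi+1)$. ∎

Cut the horizon after each delivery in slots $1,\dots,T-1$. This gives *segments* of lengths $L_1,\dots,L_N$ with sum $T$. Set

$$Y^\pi=V^\pi(T)-gT+\Lambda,\qquad \psi(\ell,n)=\frac{(\ell-n\tau)^2}{n},\qquad \phi(\ell)=\min_{n\in\mathbb N}\psi(\ell,n).$$

The function $\psi$ is convex in $n$. For $\ell\ge\tau$, its minimizer is therefore within one of $\ell/\tau$, and $\phi(\ell)=O(s^3/\ell)$.

**Lemma 2.** *Every policy satisfies $Y^\pi=\mathbb E\sum_je(L_j)+D$. Here $D\ge0$, and $D$ is at most $\lambda$ times the expected number of updates sent on inferior channels or in slot $T$. Moreover,*

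$$\sum_je(L_j)=\tfrac12\psi(T,N)+\tfrac12\sum_j(L_j-T/N)^2-\varepsilon T. \tag{3}$$

*Proof.* The total age is $\sum_jL_j(L_j+1)/2$, so $D=\lambda\,\mathbb E[\text{number of updates}]-\Lambda\,\mathbb E[N-1]$. An update on channel $i$ before slot $T$ contributes $\lambda(1-\mu_i/u)$ to this difference, and an update in slot $T$ contributes $\lambda$. Expanding the squares around $T/N$ gives (3). ∎

For long horizons, the term $\varepsilon T$ is too large to discard. We then use the standard decomposition into Bellman residuals [10].

**Lemma 3.** *Let $Q$ count updates at ages at most $w$, and let $Q'$ count pilots at ages above $w$, both before slot $T$. For every policy and every $T\ge1$,*

$$Y^\pi\ge\tfrac\beta2\,\mathbb E[fQ+(1-f)Q']-u^{-2}.$$

*Proof.* Put $h(1)=0$. Let $h(a+1)-h(a)$ equal $g-a$ for $a\le w$ and $1/u$ for $a>w$. Then $h$ is increasing, and $\chi(w)=0$ gives $h(w+1)=\Lambda+(m-g)/u$.

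Let $p_t\le u$ be the delivery probability of the action in slot $t$. With $a=A(t)$, define

$$r_t=a-g+\Lambda p_t+(1-p_t)h(a+1)-h(a).$$

Substitution gives

$$r_t=\begin{cases}p_t(\Lambda-h(a+1))\ \ge\ p_tf/(2u),&a\le w,\\ (1-p_t/u)(a+1/u-g)\ \ge\ (1-p_t/u)(a-w-f),&a>w.\end{cases}$$

Put $B_t=(A(t)-w-1)^+$, so that $h(A(t))\le\Lambda+B_t/u$. Since slot $t$ costs at least $A(t)+\Lambda p_t$, telescoping yields

$$Y^\pi\ge\sum_t\mathbb Er_t-\mathbb EB_{T+1}/u.$$

The bounds on $r_t$ also give $\mathbb EB_{t+1}\le(1-u)\mathbb EB_t+u\,\mathbb Er_t+1$. Iterating this inequality, we obtain

$$Y^\pi\ge\sum_t\big(1-(1-u)^{T-t}\big)\mathbb Er_t-u^{-2}\ge u\sum_{t<T}\mathbb Er_t-u^{-2}.$$

The claim follows because $p_t\ge\beta$ for updates and $p_t=0$ for pilots. ∎

Next we define a family of *two-stage policies*. Put $T_0=\min\{T,\lambda\}$, $\bar\tau=2\tau(u_-)$ and $c_1=s/(4\bar\tau+4s)$, which is a constant. Fix an integer $0\le j_0\le c_1T_0/s$. A *cycle* begins in slot 1 and after each delivery. Let $J$ be the first index above $j_0$ whose cycle begins with at most $\lambda$ slots left.

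- **First stage.** Each cycle $j<J$ consists of $v_j\in[s,\bar\tau]$ pilots, followed by updates on one channel until a delivery.
- **Second stage.** Suppose $\ell$ slots remain. If $\ell<T_0/2$, send only pilots. Otherwise, after $\lfloor s\rfloor$ pilots, choose a channel and an integer $1\le n\le4\ell/(5s)$. For $i=1,\dots,n-1$, start a burst of updates in slot $\lceil i\ell/n\rceil$ of the stage. End the burst at a delivery or after $\lfloor s\rfloor$ failures. Send pilots in all other slots.

All choices may depend on past observations. If the first stage reaches slot $T$, we complete its current cycle for accounting purposes, let $J$ be the next index, and set $\ell=0$. Let $W_j$ be the event that an inferior channel is chosen in cycle $j\le J$.

**Lemma 4.** *Every two-stage policy satisfies*

$$Y^\pi\le\mathbb E\sum_{j<J}\chi(v_j)+\tfrac12\mathbb E[\psi(\ell,n);\,\ell\ge T_0/2]+O\Big(s+\lambda^2\sum_j\mathbb P(W_j)\Big).$$

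*Proof.* The first $j_0$ cycles take at most $T_0/4$ slots, unless one of them needs more than $s$ updates. Outside that exception, $\ell<T_0/2$ requires $T>\lambda$ and a failed update in every slot between $T-\lambda+\bar\tau+1$ and $T-\lambda/2$. Hence $\mathbb P(\ell<T_0/2)=O(e^{-cs})$.

Now apply Lemma 2. A completed first-stage cycle contributes $\chi(v_j)$ in expectation on the best channel. On any other channel it contributes $O(\lambda)$, including its share of $D$. Truncating the last cycle adds at most $O(\lambda)$, since $e$ is convex, $e(0)=\Lambda$ and $e\ge-O(1)$. Such truncation occurs only when $\ell=0$.

The second stage always contributes at most $O(\lambda^2)$. Suppose that $\ell\ge T_0/2$ and that it uses the best channel. Its bursts do not overlap or reach slot $T$, and all of them succeed except with probability $O(e^{-cs})$.

When they succeed, with lengths $G_i$, the stage's $i$-th segment differs in length from $\ell/n$ by at most $G_{i-1}+G_i$, where $G_0=G_n=0$. By (3), the stage contributes at most $\psi(\ell,n)/2+O(n)$ in expectation. Finally, $n\le s$. ∎

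**Lemma 5.** *The optimal cost is $V^*(T)=gT-\Lambda+\phi(T_0)/2+O(s)$.*

*Proof.* For the upper bound, use Lemma 4 with the best channel, $j_0=0$, $v_j=w$, and $n$ minimizing $\psi(\ell,n)$. This $n$ is admissible because $\tau\ge\sqrt2s$ and $c_0$ is large. If $T\le\lambda$, then $\ell=T$. If $T>\lambda$, then $\phi(\ell)=O(s)$ whenever $\ell\ge\lambda/2$.

The lower bound follows from Lemma 2 when $T\le\lambda$, and from Lemma 3 and $\phi(\lambda)=O(s)$ otherwise. ∎

## 4 An Order-Optimal Learning Algorithm

Our algorithm follows an estimated threshold at first, and then commits once to a number of remaining deliveries.

> **Algorithm 1: Track, then commit.**
>
> Run a two-stage policy with $j_0=\lfloor c_1T_0^{4/3}s^{-5/3}\rfloor$, making the following choices in each cycle $j\le J$.
>
> 1. Send $\lceil\sqrt s\rceil$ *survey pilots* on each channel. The *leader* is a channel with the most survey successes so far.
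> 2. Send *tracking pilots* on the leader until the cycle has lasted $\lfloor s\rfloor$ slots. Let $\hat u_j$ be the success frequency of all tracking pilots sent on that channel so far, projected onto $I$.
> 3. If $j<J$, continue tracking until the cycle has lasted $v_j=\lfloor x(\hat u_j)\rfloor$ slots. Then update on the leader until a delivery.
> 4. If $j=J$, run the second stage on the leader, with $n$ minimizing $(\ell-n\tau(\hat u_j))^2/n$.

The value of $j_0$ is admissible because $T_0\le s^2$, and $n$ is admissible as in Lemma 5.

**Theorem 1.** *For every $\gamma\in[0,1/2]$ and $\mu\in\mathcal M(\gamma)$, Algorithm 1 satisfies*

$$R^\pi_\mu(T)\le(\kappa(u)+o(1))\sqrt\lambda\log\lambda+O(\Psi+\Gamma).$$

**Remark 1.** The intuition for $\Psi$ is as follows. Plans with $n$ and $n+1$ segments have spacings that differ by about $s^2/T$. Remaining between them for $j$ cycles costs about $js^4/T^2$, whereas committing after $j$ cycles risks a loss of about $\lambda/\sqrt{js}$. Balancing these costs, as in explore-then-commit [11, Chapter 6], gives $j_0$. A longer horizon makes it cheaper to remain undecided.

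*Proof of Theorem 1.* Define leaders, the events $W_j$ and the estimates $\hat u_j$ for all $j$ by letting the first stage run forever. They agree with those that the algorithm uses. Hoeffding's inequality gives $\mathbb P(W_j)\le Ce^{-j\sqrt s\,\Delta^2/2}$, so the last term in Lemma 4 is $O(s)$.

Let $X_1,X_2,\dots$ be the outcomes of the tracking pilots on the best channel, drawn in advance, and put $Z_k=\sum_{i\le k}(X_i-u)$. Let $k_j$ be the number of these outcomes available when $\hat u_j$ is formed.

If all leaders from cycle $\lceil j/2\rceil$ onward are correct, then $k_i\ge js/4$ for all $i\ge j$. The maximal form of Hoeffding's inequality applies to the reverse martingale $Z_k/k$. It shows that $\delta_j=\sup_{i\ge j}|\hat u_i-u|\le1$ satisfies

$$\mathbb P(\delta_j\ge z)\le2e^{-jsz^2/2}+O(e^{-cj\sqrt s}). \tag{4}$$

In particular, $\mathbb E\delta_j^p=O((js)^{-p/2})$ for $p=1,2,4$.

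*The first stage.* It has at most $T/s+1$ cycles. We apply Lemma 1 with $\xi_j=|x(\hat u_j)-x|=O(s\delta_j)$. For $j>s$, (4) and Cauchy–Schwarz give

$$\mathbb E[(\xi_j^2+\xi_j)\mathbf 1\{\xi_j\ge\gamma\}]=O\big(\sqrt{s/j}\;e^{-cj\gamma^2/s}\big).$$

These terms sum to $O(\Gamma)$. For $j\le s$, the linear terms satisfy $\sum_j\mathbb E\xi_j=O(s)$.

It remains to bound $\sum_{j\le s}\mathbb E\xi_j^2/2$. Let $F$ be the event that all leaders are correct and $\delta_1\le s^{-1/4}$. Then $\mathbb P(F^c)=O(e^{-c\sqrt s})$. On $F$, each completed cycle contains $(1+o(1))\tau$ tracking pilots, so

$$(1-o(1))(j-1)\tau\le k_j\le(1+o(1))j\tau,\qquad \xi_j\le(1+o(1))\frac{\tau}{2u}\frac{|Z_{k_j}|}{k_j}.$$

Given the outcomes of all other transmissions, also drawn in advance, $k_j$ is a stopping time for $(X_i)$. Wald's identity gives $\mathbb EZ_{\min(k_j,k)}^2\le u(1-u)k$ for every $k$. Thus, for $j\ge2$,

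$$\mathbb E[\xi_j^2;F]\le(1+o(1))\frac{\tau(1-u)}{4u}\cdot\frac{j}{(j-1)^2}.$$

We also have $\mathbb E\xi_1^2=O(s)$. Since $\frac{\tau(1-u)}{8u}\log s=\kappa(u)s\log\lambda$, we conclude that

$$\mathbb E\sum_{j<J}\chi(v_j)\le(\kappa(u)+o(1))s\log\lambda+O(\Gamma). \tag{5}$$

*The cost of a wrong commitment.* In the rest of the proof, expectations involving $\ell$ are restricted to $\ell\ge T_0/2$. Let $n'$ attain $\phi(\ell)$, and put $\delta=\delta_{j_0+1}$. Then $|n-n'|\le2+O(\ell\delta/s)$. Since $n$ is optimal for $\hat u_J$,

$$\psi(\ell,n)-\phi(\ell)\le\big(\tau^2-\tau(\hat u_J)^2\big)(n-n')=O(\lambda\delta+T_0s\delta^2).$$

Now $j_0+1=\Theta(\max\{1,T_0^{4/3}s^{-5/3}\})$ and $T_0\le s^2$, so

$$\mathbb E[\psi(\ell,n)-\phi(\ell)]=O\Big(\frac{s^{3/2}}{\sqrt{j_0+1}}+\frac{T_0}{j_0+1}\Big)=O(\Psi+s). \tag{6}$$

*The cost of postponing the commitment.* We claim that

$$\mathbb E\phi(\ell)\le\phi(T_0)+O(\Psi+s). \tag{7}$$

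If $T>\lambda$, then $\phi(\ell)=O(s)$. If $T\le\lambda$ and $j_0=0$, then $\ell=T$. Assume therefore that $T\le\lambda$ and $j_0\ge1$. In this case $J=j_0+1$, $T\ge s^{5/4}$ and $\Psi=s^{7/3}T^{-2/3}$.

Let $n^*=\Theta(T/s)$ attain $\phi(T)$, and put $d=T-n^*\tau$. Then $|d|\le\tau$ and $j_0\le n^*/2$. Let $\zeta$ be the total length of the first $j_0$ cycles minus $j_0\tau$. Minkowski's inequality gives

$$\|\zeta\|_2\le\sum_{j\le j_0}O(\sqrt{s/j})=O(\sqrt{sj_0}).$$

Using $n^*-j_0$ segments for the remaining slots, we find

$$\phi(\ell)-\phi(T)\le\frac{(d-\zeta)^2}{n^*-j_0}-\frac{d^2}{n^*}\le\frac{2d^2j_0}{(n^*)^2}+\frac{4|d\zeta|+2\zeta^2}{n^*}.$$

The first term is $O(j_0s^4/T^2)=O(\Psi)$. The second has expectation $O(\sqrt{s\Psi}+s)$. This proves (7).

Substituting (5)–(7) into Lemma 4 and comparing with Lemma 5 proves the theorem. ∎

## 5 Matching Lower Bounds

We say that a policy has *uniform pilots* if, as in [1], each pilot goes to a freshly drawn uniformly random channel.

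**Theorem 2.**

*(i) For every $\gamma\in[0,1/2]$, we have $R^*(\lambda,T,\gamma)\ge c\,(\Psi+\sqrt\lambda\log\lambda+\Gamma)$.*

*(ii) If $T\ge\lambda^{1-o(1)}$, then $R^*(\lambda,T,\gamma)\ge(\kappa(u_-)-o(1))\sqrt\lambda\log\lambda$. Under the same condition, every policy with uniform pilots has worst-case regret at least $(C\kappa(u_-)-o(1))\sqrt\lambda\log\lambda$ over $\mathcal M(\gamma)$.*

**Remark 2.** Theorems 1 and 2 together give

$$R^*(\lambda,T,\gamma)=\Theta\big(\Psi+\sqrt\lambda\log\lambda+\Gamma\big).$$

Whenever $\Psi+\Gamma=o(\sqrt\lambda\log\lambda)$, they give the sharper statement

$$R^*(\lambda,T,\gamma)=(\kappa(u_-)+o(1))\sqrt\lambda\log\lambda.$$

For fixed $\gamma>0$, this holds uniformly over all $T\ge\lambda$. The case $\gamma=0$ shows that a gap between the channels cannot by itself give a regret bound independent of $T$.

*Proof of Theorem 2.* Fix a policy, and let $\rho$ be its worst-case regret over $\mathcal M(\gamma)$. We use the instances $(u,\beta,\dots,\beta)$, with laws $\mathbb P_u$.

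Call $u$ *central* if $x(u)\in\mathbb Z+1/2$. Central instances belong to every $\mathcal M(\gamma)$, and consecutive ones have values of $\tau$ that are $O(1)$ apart.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ [11, Theorem 14.2]. By the chain rule, any event $E$ determined by the first $t$ slots therefore satisfies

$$\mathbb P_u(E)+\mathbb P_{u'}(E^c)\ge\tfrac12\exp\big(-O(t(u-u')^2)\big). \tag{8}$$

**Step 1: if $T\le\lambda$, then $\rho\ge c\Psi-O(s)$.**

By Lemmas 2 and 5, the regret is at least $\frac12\mathbb ES-O(s)$, where

$$S=\big[\psi(T,N)-\phi(T)\big]+\sum_i(L_i-T/N)^2.$$

Both parts of $S$ are nonnegative.

Since $c_0$ is large, there is an integer $n=\Theta(T/s)$ for which $\tau_0=T/\sqrt{n(n+1)}$ lies in the middle third of $\tau(I)$. Put $j=\max\{1,j_0\}$, with $j_0$ from Algorithm 1, and $b=\sqrt{s/j}$. Then $j\le n/2$, $b\ge1$ and $sb=\Theta(\Psi)$.

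Choose central $u,u'$ such that both $\tau(u)-\tau_0$ and $\tau_0-\tau(u')$ lie in $[b,b+O(1)]$. Then $(u-u')^2=O(1/(js))$. The identity

$$\psi(T,i+1)-\psi(T,i)=\tau^2-\frac{T^2}{i(i+1)}$$

shows that $S\ge sb$ if $N>n$ under $u$, and also if $N\le n$ under $u'$.

Now define

$$t_1=\frac j2\Big(\frac Tn+\frac T{n+1}\Big),\qquad z=\frac j2\Big(\frac Tn-\frac T{n+1}\Big),$$

and let $E$ be the event that the $j$-th delivery occurs by time $t_1$. The sum $\sum_{i\le j}(L_i-T/N)$ is at most $-z$ on $E\cap\{N\le n\}$ and at least $z$ on $E^c\cap\{N>n\}$. In either case, Cauchy–Schwarz gives

$$S\ge z^2/j=\Theta(js^4/T^2)\ge c\Psi.$$

Thus, whatever the value of $N$, we have $S\ge c\Psi$ on $E$ under $u$, and on $E^c$ under $u'$. Since $t_1=O(js)$, inequality (8) proves the claim.

**Step 2: if $T\ge\lambda$, then $\rho\ge c\Gamma-O(s)$.**

Take an integer $a$ in the middle third of $x(I)$, and put $y=\max\{\gamma,s/(2\sqrt T)\}\le1/2$. Choose $u,u'$ with $x(u)=a+y$ and $x(u')=a-y$. Both instances lie in $\mathcal M(\gamma)$, and $|u-u'|=O(y/s)$.

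Let $t_1=\lfloor\lambda/(8y^2)\rfloor$, so that $\lambda/2-1\le t_1\le T/2$. Within the first $t_1$ slots, let $Q$ count updates at ages at most $a$, let $Q'$ count pilots at ages at least $a$, and let $K$ count deliveries. Lemmas 3 and 5 give

$$2\rho\ge\tfrac12\beta y\,(\mathbb E_uQ+\mathbb E_{u'}Q')-O(s).$$

Every completed segment either ends with an update at age at most $a$ or contains a slot of age $a$. Hence $Q+Q'\ge K$.

If fewer than $t_1/2$ updates are sent, counting the pilots gives $(K+1)a+Q'\ge t_1/2$. By the Azuma–Hoeffding inequality, the probability that at least $t_1/2$ updates are sent and $K<\beta t_1/4$ is at most $e^{-ct_1}$. Under both laws, therefore, $Q+Q'\ge2c_2t_1/s$ with probability $1-o(1)$, for some constant $c_2>0$.

Applying (8) to $E=\{Q\ge c_2t_1/s\}$ gives $\rho\ge cyt_1/s-O(s)$. The claim follows because $yt_1/s=\Theta(s/y)=\Theta(\Gamma)$.

**Step 3: the logarithmic term for $T\ge\lambda^{0.9}$.**

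We use the segment lengths as estimators of $\tau$. Fix a smooth probability density $\nu$, compactly supported in the interior of $I$, with finite Fisher information $\mathcal I_\nu$. Put

$$\eta=s/T_0,\qquad t_1=\lfloor\eta^{-2}/\log^4\lambda\rfloor.$$

Then $\lambda^{0.8-o(1)}\le t_1\le T_0/\log^4\lambda$.

For each $u$ in the support of $\nu$, choose a central $\bar u$ with $|\bar u-u|=O(\eta)$ at which $\phi(T_0)=O(s)$. To find one, move $\tau$ by $O(s^2/T_0)$ to make $T_0/\tau$ an integer, and then by $O(1)$ to reach a central value. Lemma 5 gives $Y^\pi\le\rho+O(s)$ at $\bar u$.

Work for now at $\bar u$, with $\tau=\tau(\bar u)$. Let $\sum'$ range over the segments that meet $[1,t_1]$, and put $\Xi=\sum'(L_j-\tau)^2$. These segments end at a stopping time. Apply the accounting of Lemma 2 up to that time, and Lemma 3 conditionally to any remaining slots. This gives $Y^\pi\ge\mathbb E\sum'e(L_j)-O(1)$.

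The total length of these segments is at most $t_1+\tau+1+\Xi$. Since $\varepsilon=O(1/s)$, we obtain

$$\mathbb E_{\bar u}\Xi\le(2+o(1))\rho+O(s). \tag{9}$$

Let $L(t)$ be the length of the segment containing slot $t$, and set $\theta_t=\log\min\{L(t),\bar\tau\}$. This statistic is determined by the first $t+\lceil\bar\tau\rceil$ slots. The inequality $4\sinh^2(z/2)\ge z^2$ gives $(L-\tau)^2/L\ge\tau\log^2(L/\tau)$. Hence

$$\Xi\ge\tau\sum_{t\le t_1}(\theta_t-\log\tau)^2. \tag{10}$$

We next transfer this bound from $\bar u$ to $u$. Over $2t_1$ slots, the log-likelihood ratio of $\mathbb P_u$ to $\mathbb P_{\bar u}$ has increments of size $O(\eta)$ and conditional means $O(\eta^2)$. By the Azuma–Hoeffding inequality, it exceeds $1/\log\lambda$ with $\mathbb P_u$-probability at most $e^{-c\log^2\lambda}$. Consequently, every variable $0\le U\le\lambda^2$ determined by these slots satisfies

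$$\mathbb E_uU\le(1+o(1))\mathbb E_{\bar u}U+o(1). \tag{11}$$

Also $t_1\log^2(\tau(u)/\tau(\bar u))=o(1)$. Combining (9)–(11) with the triangle inequality yields

$$\sum_{t\le t_1}\mathbb E_u(\theta_t-\log\tau(u))^2\le(2+o(1))\frac{\rho}{\tau(u)}+O(1). \tag{12}$$

Let $M_k$ count the uses of channel 1 in the first $k$ slots. The score of the transcript is a martingale, so its Fisher information is $\mathcal I_k(u)=\mathbb E_uM_k/(u(1-u))$. Since $(\log\tau)'=-1/(2u)$, the van Trees inequality [12] gives, for $k=t+\lceil\bar\tau\rceil$,

$$\int\mathbb E_u(\theta_t-\log\tau(u))^2\,\nu(u)\,du\ \ge\ \frac{\big(\int\frac{\nu(u)}{2u}\,du\big)^2}{\int\mathcal I_k(u)\,\nu(u)\,du+\mathcal I_\nu}. \tag{13}$$

Use $M_k\le k$, sum (13) over $\lceil\bar\tau\rceil<k\le t_1$, and compare with (12). Letting first $\lambda\to\infty$ and then $\nu$ concentrate at $u_-$, we get

$$\rho\ge(2\kappa(u_-)-o(1))\,s\log(t_1/s). \tag{14}$$

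Here $\log(t_1/s)\ge(0.3-o(1))\log\lambda$. If $T\ge\lambda^{1-o(1)}$, then $\log(t_1/s)=(1/2-o(1))\log\lambda$, which proves the first claim in (ii).

Now suppose that pilots are uniform. At $\bar u$, each segment shorter than $\tau/2$ contributes at least $\tau^2/4$ to $\Xi$. The first $k\le t_1$ slots thus contain at most $2k/\tau+4\Xi/\tau^2$ deliveries. The expected number of updates is at most $1/\beta$ times the expected number of deliveries.

We may assume $\rho\le s\log^2\lambda$, since otherwise there is nothing to prove. Then (9) and (11) bound the expected number of updates under $u$ by $O(k/s)+o(1)$. Hence $\mathbb E_uM_k\le(1+o(1))k/C$. Using this in (13) multiplies the bound (14) by $C$ and completes (ii).

**Combining the steps.** If $T<\lambda^{0.9}$, then $\Psi$ dominates both $s\log\lambda$ and $\Gamma$, so Step 1 proves (i). Otherwise, Step 3 gives $\rho\ge cs\log\lambda$, which absorbs the $O(s)$ errors in Steps 1 and 2. Outside the ranges of those steps, $\Psi$ and $\Gamma$ are respectively at most $s$. This proves (i). ∎

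## 6 Conclusion

We determined the minimax regret of AoI-energy scheduling with free pilots as a joint function of the price, the horizon and the distance from a threshold tie. Its three terms come from choosing the number of updates, estimating their spacing, and rounding the threshold to a whole slot. The first term makes cumulative regret decrease with the horizon.

When energy is expensive and the channels are well separated, finding the best channel costs almost nothing. Pilots are then most useful for measuring that channel accurately.

Our results assume a linear age cost, a fixed channel gap and pilots that cost nothing. It remains open to find the corresponding tight rates when pilots have a small price, when the channel gap shrinks, or when the age is reset between episodes.
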